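\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}

\title{How Much Choice Is Left to a Canonical Set-Valued Oracle?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle whose answers affect the world can often pick among several answers that would all come true. Heitzig recently proposed to remove that choice by having it report the least self-consistent credal set. But that set is computed from the oracle's own estimate of how the world reacts. We ask how much choice survives when the estimate is guaranteed to be within $\eta$ of the truth everywhere.

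No deterministic rule removes the choice, however small $\eta$ is. For rules that use a public random seed and report an $\eps$-self-consistent set, we determine up to constant factors the least possible probability that some choice is left. Capped at one, it is $\eta/\eps$ times $\log\log(1/\eps)$ for intervals, times $1/\eps$ for closed subsets of $[0,1]$, and times $\eps^{-(d-1)/2}$ for convex sets in dimension $d\ge2$.

Both principles behind the canonical answer turn out to have an exponential price. Staying near the least fixed point raises the factor for intervals from $\log\log(1/\eps)$ to $\log(1/\eps)$. Looking only at the lattice operator makes the factor $\rho^{-(d-1)/2}$ unavoidable for choices that move the outcome by more than $\rho$, whereas a rule that also looks at the predicted outcome achieves $d\log(d/\rho)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system that only answers questions looks safer than one that acts, since it seems to have nothing to decide. That impression weakens once people act on its answers. A forecast that a bank will fail and a forecast that it will survive may each come true when published, and whoever picks between them decides what happens to the bank.

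\citet{heitzig} proposes to leave nothing to pick. The oracle estimates how the world would react to each set-valued answer. These estimates define an isotone operator on a lattice of answers, and the oracle must report the least fixed point of that operator. Once the estimates are given, so is the report.

\paragraph{Choice through error}
The estimates, however, come from the very system whose discretion we wanted to remove. Suppose, optimistically, that we can certify every one of them to be correct to within $\eta$. If two estimates that both meet this standard lead to different reports, the predictor still has a choice, and it can exercise it without ever failing the standard. We ask whether some rule closes this channel, how accurate the predictor must be for that, and whether the least fixed point is the best rule for the purpose.

\paragraph{Contribution}
After setting up the question (Section \ref{sec:setting}), we show that every deterministic rule leaves a choice of constant size (Section \ref{sec:random}). We then find the optimal guarantee for randomised rules that stay near the least fixed point, and prove that no rule improves on it for closed or convex answers (Section \ref{sec:least}). For intervals we give an exponentially better rule and a matching lower bound of order $\log\log(1/\eps)$ (Section \ref{sec:simple}). Next we count only choices that move the outcome appreciably. Here every rule that sees only the lattice operator needs accuracy exponential in the dimension, while polynomial accuracy is enough for a rule that sees predicted outcomes (Section \ref{sec:large}). Section \ref{sec:sai} draws consequences for the Scientist AI programme. All proofs are in the technical appendix.

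\paragraph{Related work}
Self-fulfilling predictions were treated as fixed points by \citet{grunberg} and, in machine learning, by \citet{perdomo}. \citet{oesterheld} study the incentives that scoring rules give a performative predictor, and recent work addresses the computation and the deployments needed to reach a stable prediction \citep{anagnostides,farina}. We ask instead what a uniformly accurate predictor is able to change, and know of no earlier bounds on this for set-valued oracles. That a fixed point can vanish under a small perturbation is classical \citep{fort}.

Making an output insensitive to estimation error by sharing randomness is the idea of replicability \citep{impagliazzo}. Our selection step is the random-threshold, random-order method of \citet{ckr}, and our use of it is an instance of the passage from sparse covers to padded decompositions \citep{conroy}. We claim no novelty for that step. Applied directly, it gives bounds in terms of metric entropy, hence $\log(1/\eps)$ for intervals.

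To get below the entropy we adapt nested bisection, used for Tarski fixed points by \citet{dang} and under a single monotonicity assumption by \citet{hollender}. Stopping at the first doubtful comparison has a counterpart in differential privacy \citep{bun}. Our lower bounds enlarge the regions on which a rule is stable and compare volumes, as \citet{vanderwoude} do for colourings of a cube. The hard reactions borrow the recursive zigzag of Bolzano's nowhere differentiable function and the disjoint caps familiar from the entropy of convex sets \citep{dudley,bronshtein}.

\section{Answers, Rules and Levers}\label{sec:setting}

Let $K=[0,1]^d$ with the Euclidean norm, and let $d_H$ be the Hausdorff distance. We use three of Heitzig's answer lattices $E$, each ordered by inclusion and containing $\emptyset$: the closed intervals in $[0,1]$, the closed subsets of $[0,1]$, and the closed convex subsets of $K$ for $d\ge2$.

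A {\em reaction} is a map $f:E\to K$ that is $L$-Lipschitz on nonempty answers. The value $f(C)$ is the probability, or vector of probabilities, that results from announcing $C$. We call it the {\em outcome}. The associated operator is
\[
 F_f(C)=\textstyle\bigvee_E\bigl\{\{f(C')\}:C'\in E,\ C'\subseteq C\bigr\},
\]
the smallest answer containing the outcomes of all sub-answers of $C$. It is isotone, so it has a least fixed point $C^\bot(f)$, contained in every $C$ with $F_f(C)\subseteq C$ \citep{tarski}. Following Heitzig, a nonempty answer is {\em $\eps$-self-consistent} if
\[
 \res_f(C):=d_H\bigl(C,F_f(C)\bigr)\le\eps .
\]
We compare reactions by $\|f-h\|=\sup_C|f(C)-h(C)|$, and their operators by $\Delta(f,h)=\sup_C d_H(F_f(C),F_h(C))$, which is at most $\|f-h\|$.

\begin{definition}[Rules]
A {\em rule} is a Borel map that takes a seed $\omega$, uniform in $[0,1]$, and an estimated reaction $h$, and returns an answer $R_\omega(h)$ that is $\eps$-self-consistent for $h$. It is a {\em lattice rule} if it depends on $h$ only through $F_h$. It is {\em nearly least} if each report $R_\omega(h)$ is within $\eps$ of $C^\bot(h')$ for some reaction $h'$ with $\Delta(h,h')\le\eps$.
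\end{definition}

These two properties separate the two principles behind the canonical answer: consult only the operator, and say as little as possible. Heitzig's $C^\bot$ has both. His even-handed variant $C^\star$ is also a lattice rule, because $F_h(\emptyset)$ and $F_h(\{p\})$ determine $h(\{p\})$. So are his finite approximations, once they are fine enough to meet the tolerance.

\begin{definition}[Levers]
Let $f$ be the true reaction. Given the seed, a {\em lever} at $f$ is a reaction $h$ with $\|h-f\|\le\eta$ and $R_\omega(h)\ne R_\omega(f)$. Its {\em size} is $|f(R_\omega(h))-f(R_\omega(f))|$, the change in the true outcome. We put
\[
 \lev(R)=\sup_f\Pr_\omega[\text{there is a lever at }f],
\]
and define $\lev_\rho(R)$ in the same way for levers of size greater than $\rho$.
\end{definition}

The order of events matters. The world is fixed first. The seed is then drawn and published, so that anybody can audit the report. The predictor moves last, knowing both.

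Throughout, $0<\eta\le\eps$. For $d=1$ we assume $L\ge2$ and $\eps\le1/100$. For $d\ge2$ we assume $L\ge125d$ and $\eps\le10^{-7}/\sqrt d$. These constants are not optimised. The symbols $\asymp$ and $\gtrsim$ hide positive factors depending only on $d$ and $L$. All our rates have the form
\[
 \Lambda(x):=\min\{1,\;x\eta/\eps\}.
\]
So $x$ says how much more accurate than the tolerance $\eps$ the predictor must be before levers become unlikely.

\section{Why Randomise?}\label{sec:random}

\begin{example}[A bank on the edge]
Depositors are given an interval $I$ for the probability that their bank fails, and they act on its upper end. Let $f(\emptyset)=0$ and $f(I)=\min\{1,(\max I)^2+\frac14\}$. Then $C^\bot(f)=[0,\frac12]$, and the bank fails with probability $\frac12$. If the predictor replaces $\frac14$ by $\frac14+\eta$, the fixed point at $\frac12$ disappears. The canonical report becomes $[0,1]$, and the bank fails for certain.
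\end{example}

A safety margin would repair this example, but would only move the edge elsewhere.

\begin{proposition}[Deterministic rules]\label{prop:det}
On each of the three lattices, and for every $\eta>0$, a rule that ignores its seed has a lever of size greater than $0.07$ at some reaction.
\end{proposition}

Every rule therefore has edges. What a seed can do is place them at random, so that any given world is unlikely to lie near one.

\section{The Price of the Least Fixed Point}\label{sec:least}

Put $H_E(\delta)=\log(1/\delta)$ for intervals, $H_E(\delta)=1/\delta$ for closed sets, and $H_E(\delta)=\delta^{-(d-1)/2}$ for convex sets. For $\delta\le\frac12$, the nonempty answers have a $\delta$-net with $\exp(O(H_E(\delta)))$ members. In the first two cases one rounds to a grid. The third is the theorem of \citet{bronshtein}, with a constant depending on $d$.

Fix such a net with $\delta=\eps/(2L+2)$, and let $R_0(h)$ be a member nearest to $C^\bot(h)$. The values of $R_0$ are our candidates. Score each by how far the operator would have to move to produce it:
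\begin{equation}\label{eq:score}
 S_C(h)=\inf\{\Delta(h,h'):R_0(h')=C\}.
\end{equation}
The randomised canonical rule is then the following.
\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}\itshape
Draw a threshold $\tau\in[0,\eps/2]$ and an ordering of the candidates, uniformly and independently, and publish them. Report the first candidate $C$ with $S_C(h)\le\tau$.
\end{minipage}}
\end{center}

\begin{theorem}[Nearly least rules]\label{thm:least}
On each of the three lattices,
\[
 \inf_{R\text{ nearly least}}\lev(R)\asymp\Lambda\bigl(H_E(\eps)\bigr),
\]
and the boxed lattice rule attains this order. For closed sets and for convex sets, the infimum over all rules has the same order.
\end{theorem}

For closed and convex answers, then, a randomly rounded least fixed point is as good as anything. The theorem makes no such claim for intervals, and there the claim would be false.

\section{A Better Rule for Simple Queries}\label{sec:simple}

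\begin{theorem}[Intervals]\label{thm:interval}
On the interval lattice,
\[
 \inf_R\lev(R)\asymp\Lambda\bigl(\log\log(1/\eps)\bigr),
\]
and a lattice rule attains this order. Moreover, on each of the three lattices every rule satisfies $\lev_\rho(R)\gtrsim\Lambda(\log\log(1/\rho))$ for $\eps\le\rho\le1/60$.
\end{theorem}

\paragraph{Why minimality is expensive}
An iteration from below may pass on the order of $1/\eps$ places where it almost stops, and a small error can make it stop at any of them. Random selection among $N$ live options costs a factor $\log N$, which accounts for the $\log(1/\eps)$ of Theorem \ref{thm:least}.

Bisection inspects only $O(\log(1/\eps))$ places. If it halts at the first comparison that is close, a small error can change when it halts but cannot send it down another branch. For intervals there are two endpoints to find, and we must keep the uncertain result of the inner search from redirecting the outer one. Doing so leaves polylogarithmically many live options.

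\paragraph{Why nothing does better}
The hard reactions cross the diagonal in a zigzag, each stroke of which is a smaller zigzag, through $k\asymp\log(1/\rho)$ levels. At each level one stroke is the main one and the other two form a decoy. A rule that settles in a decoy is exposed to that decoy fading away. A rule that follows the main strokes to the bottom is exposed to $k$ separate chances that one of them turns into a decoy. We choose a distribution of reactions under which both risks have order $\log k$.

\begin{remark}[Point answers]\label{rem:point}
The same rate is optimal for selecting a number $p$ with $|g(p)-p|\le\eps$, given an $L$-Lipschitz map $g:[0,1]\to[0,1]$. Reporting an interval thus costs only a constant factor more than reporting a point. Reporting a closed set costs doubly exponentially more.
\end{remark}

\section{Large Levers in Higher Dimension}\label{sec:large}

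A convex set has many details, and one might be content to let the predictor alter them as long as the outcome hardly moves. How much this concession buys depends on what the rule is allowed to see.

\begin{theorem}[Operators versus outcomes]\label{thm:large}
Consider convex answers in dimension $d\ge2$, and let $4\eps\le\rho\le10^{-6}$.
\begin{enumerate}
\item[\textup{(a)}] The infimum of $\lev_\rho(R)$ over lattice rules is $\asymp\Lambda(\rho^{-(d-1)/2})$. Explicitly, every lattice rule has
\[
 \lev_\rho(R)\ge\tfrac1{2000}\,\Lambda\bigl((25600\rho)^{-(d-1)/2}\bigr)\ge\tfrac1{2000}\,\Lambda(6^{d-1}).
\]
\item[\textup{(b)}] There is a nearly least rule with
\[
 \lev_\rho(R)\le\frac{4\eta}{\eps}\Bigl(1+d\ln\bigl\lceil2\sqrt d/\rho\bigr\rceil\Bigr).
\]
\end{enumerate}
\end{theorem}

At a fixed size $\rho$, lattice rules need $\eta/\eps$ to be exponentially small in $d$ to make levers unlikely. The rule in (b) needs only order $1/(d\log d)$. It cuts the space of outcomes into small cubes, orders them at random, and takes the first cube that some nearly canonical answer is predicted to bring about. The predictor may still be able to alter the report, but only among reports with almost the same effect.

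A lattice rule cannot imitate this. The set $F_h(C)$ pools the outcomes of all sub-answers of $C$, and need not reveal which of them belongs to $C$ itself. Not knowing which features of its report the world responds to, the rule has to stabilise them all, and a convex body has room for about $\rho^{-(d-1)/2}$ independent features of size $\rho$.

\section{Consequences for the Scientist AI Programme}\label{sec:sai}

\paragraph{Opportunity and incentive}
In the design of \citet{bengio}, a Predictor is trained without feedback from the consequences of its outputs, and a Scaffold selects among self-consistent outputs by audited criteria. Their argument concerns whether training would produce a Predictor that steers. Our bounds concern whether an accurate Predictor could steer, whatever its training. A lever is only an opportunity, so our lower bounds do not contradict that argument. Our upper bounds add an independent guarantee, provided uniform accuracy can be established.

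\paragraph{What the Scaffold should see}
That design allows the Scaffold to use predicted consequences, while Heitzig's criterion uses only the lattice operator. Theorem \ref{thm:large} gives a reason to keep the allowance even if one wants the Scaffold to have no preferences. The ranking of outcomes in (b) is drawn by lot and published, and its only purpose is to keep the Predictor from imposing a ranking of its own.

\section{Open Questions and Conclusion}\label{sec:open}

Three things are not settled here. For unrestricted rules on convex answers and levers of size $\rho$, we only locate the optimal factor between $\log\log(1/\rho)$ and $\log(1/\rho)$ at fixed $d$. Our lower bounds assume a public seed, and a seed kept secret until the predictor has committed may allow better rates. Finally, we make no claim that our rules can be computed efficiently.

Fixing a rule in advance removes an oracle's choice only up to its estimation error. A public seed makes the remaining choice unlikely, at a cost we have determined for each of the three lattices. Reaching the best guarantee means giving up minimality for simple queries, and looking at predicted outcomes when one wants to limit large effects in higher dimension.

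\appendix
\section{Technical Appendix}

We prove the upper bounds first and the lower bounds afterwards. We write $\clip_{[a,b]}$ for the nearest-point map onto $[a,b]$ and $e_1,\dots,e_d$ for the standard basis. Reactions form a compact metric space, and the events asserting that a lever exists are projections of Borel sets. They are therefore measurable, and Fubini's theorem applies to them.

\section{Selecting at Random}\label{app:select}

\begin{lemma}\label{lem:basic}
We have $|\res_f(C)-\res_h(C)|\le\Delta(f,h)\le\|f-h\|$. On nonempty answers, $F_f$ is $L$-Lipschitz and $\res_f$ is $(L+1)$-Lipschitz.
\end{lemma}

\begin{proof}
Taking closures or closed convex hulls does not increase Hausdorff distances, which gives the first claim. Let $d_H(C,D)=\delta$ and let $C'\subseteq C$ be a nonempty answer. Then $D'=\{y\in D:\dist(y,C')\le\delta\}$ is a nonempty answer with $d_H(C',D')\le\delta$, so $|f(C')-f(D')|\le L\delta$. The empty sub-answer is common to $C$ and $D$. By symmetry $d_H(F_f(C),F_f(D))\le L\delta$, and the bound for $\res_f$ follows.
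\end{proof}

The next lemma is the standard analysis of the method of \citet{ckr}.

\begin{lemma}[Selection]\label{lem:select}
Let finitely many candidates $c$ have $1$-Lipschitz scores $S_c\ge0$ on a pseudometric space. Suppose that at each point some score is $0$ and at most $N$ scores are at most $2\gamma$. Draw $\tau\in[0,\gamma]$ and an ordering, uniformly and independently, and select the first candidate with score at most $\tau$. The probability that the selection is not constant on a given ball of radius $\eta$ is at most $(2\eta/\gamma)(1+\ln N)$.
\end{lemma}

\begin{proof}
We may assume $\eta\le\gamma$. Number the candidates so that their scores at the centre are $s_1\le s_2\le\cdots$. Let $j$ be the first candidate in the random ordering with $s_j\le\tau+\eta$. Then $j\le N$. If $s_j\le\tau-\eta$, it is selected throughout the ball. Otherwise $|\tau-s_j|\le\eta$, and $j$ precedes $1,\dots,j-1$ in the ordering. For a given $j$ this has probability at most $2\eta/(\gamma j)$. Sum over $j\le N$.
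\end{proof}

\begin{lemma}[Short lists suffice]\label{lem:list}
Let $R_0$ map reactions to a finite set of answers, with $\res_h(R_0(h))\le\eps-\gamma$. Suppose it takes at most $N$ values on each $\Delta$-ball of radius $3\gamma$. Then there is a lattice rule $R$ with $\lev(R)\le(2\eta/\gamma)(1+\ln N)$. Each report $R_\omega(h)$ equals $R_0(h')$ for some $h'$ with $\Delta(h,h')\le2\gamma$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:select} to the scores \eqref{eq:score}. They are $1$-Lipschitz for $\Delta$ and depend only on $F_h$. The score of $R_0(h)$ is $0$, and a candidate with score at most $2\gamma$ is a value of $R_0$ on the ball of radius $3\gamma$. The selected $C$ has $S_C(h)\le\gamma$, which gives the last claim and, by Lemma \ref{lem:basic}, $\res_h(C)\le\eps$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:least} and \ref{thm:large}]
Let $R_0$ be the rounded least fixed point of Section \ref{sec:least}, let $\mathcal N$ be its range, and put $\gamma=\eps/2$. Lemma \ref{lem:basic} gives $\res_h(R_0(h))\le\eps/2$. Lemma \ref{lem:list} with $N=|\mathcal N|$ now proves the upper bound in Theorem \ref{thm:least}. By the same argument, any Borel way of reporting a $C\in\mathcal N$ with $S_C(h)\le\gamma$ is a nearly least rule. Below, ties are broken in a fixed order.

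For Theorem \ref{thm:large}(a), partition $\mathcal N$ into $\exp(O(\rho^{-(d-1)/2}))$ classes of diameter at most $\rho/L$. Score a class by the least $S_C(h)$ among its members, select a class by Lemma \ref{lem:select}, and report its best member. This is a lattice rule. Two reports from one class have true outcomes within $\rho$ of each other.

For (b), cover $K$ by $\lceil2\sqrt d/\rho\rceil^d$ cubes $Q$ of diameter at most $\rho/2$, and put
\[
 S_Q(h)=\min_{C\in\mathcal N}\max\bigl\{S_C(h),\ \dist(h(C),Q)\bigr\}.
\]
These scores are $1$-Lipschitz for $\|\cdot\|$, and a cube containing $h(R_0(h))$ has score $0$. Select $Q$ by Lemma \ref{lem:select} and report a minimising $C$. If $f$ and $h$ select the same cube and $\|f-h\|\le\eta$, the true outcomes of their reports are within $\eps/2$ and $\eps/2+\eta$ of it. They differ by at most $\rho/2+2\eps\le\rho$.
\end{proof}

\section{Bisection on the Interval Lattice}\label{app:bisect}

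Put $\theta=\eps/9$, $M=L+1$ and $n=\lceil\log_2(5M/\theta)\rceil$.

\begin{proposition}[restating Theorem \ref{thm:interval}, upper bound]
On the interval lattice there is a lattice rule with $\lev(R)\le(54\eta/\eps)(1+6\ln(n+2))$.
\end{proposition}

\begin{proof}
We construct a deterministic $R_0$ with finite range and residual at most $8\theta$ that takes at most $(n+2)^6$ values on each $\Delta$-ball of radius $\theta$. Lemma \ref{lem:list} with $\gamma=\theta/3$ then gives the claim.

{\em Cautious bisection.}
Let $\phi$ be $M$-Lipschitz, with $\phi(p)\le0\le\phi(q)$ and $|p-q|\le5$. Evaluate $\phi$ at the midpoint. Stop if $|\phi|\le\theta$ there, and otherwise replace $p$ or $q$ according to the sign and repeat. The $n$th midpoint would be within $5\cdot2^{-n}\le\theta/M$ of a zero, so at most $n$ points are visited.

For any function $\phi_0$, define its {\em reference sequence} from $(p,q)$ by bisecting $n$ times without stopping, replacing $q$ when $\phi_0>0$ at the midpoint and $p$ otherwise. If $\|\phi-\phi_0\|_\infty\le\theta$, cautious bisection on $\phi$ visits an initial segment of this sequence, because the two signs agree whenever it continues.

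{\em Two equations.}
For $(x,y)\in[-1,2]\times[-2,3]$, write $\bar x,\bar y$ for their clippings to $[0,1]$, and put $I(x,y)=[\bar x,\max\{\bar x,\bar y\}]$. With $F_h(I(x,y))=[F^-,F^+]$, define
\[
 A_h(x,y)=x-F^-+(y-\bar y),\qquad B_h(x,y)=y-F^+ .
\]
Both are $M$-Lipschitz in each variable, and both change by at most $\Delta(f,h)$ when $h$ is replaced by $f$. Since $F_h$ is isotone, $A_h$ is nondecreasing in $y$. Also $A_h(x,-2)\le0\le A_h(x,3)$.

If $|A_h|,|B_h|\le4\theta$ at $(x,y)$, then $|y-\bar y|\le4\theta$, so $|\bar x-F^-|\le8\theta$ and $|\bar y-F^+|\le4\theta$. As $F^+=\max\{F^-,F^+\}$, this gives $\res_h(I(x,y))\le8\theta$. We find such a point and let $R_0(h)=I(x,y)$.

{\em Probing a column.}
Given $x$, run cautious bisection on $A_h(x,\cdot)$ from $(-2,3)$. Let $Y_h(x)$ consist of {\em all} visited points with $|A_h|\le3\theta$. It contains the last point visited. Call the column positive if $B_h(x,\cdot)>\theta$ throughout $Y_h(x)$, and negative if $B_h(x,\cdot)<-\theta$ throughout.

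In a column of neither kind we can finish. If some $y\in Y_h(x)$ has $|B_h|\le\theta$, take it. Otherwise $B_h$ has opposite signs at two members of $Y_h(x)$, and we run cautious bisection on $B_h(x,\cdot)$ between them. By monotonicity, $|A_h|\le3\theta$ on that whole segment.

{\em The outer search.}
The column $x=-1$ is positive: there $A_h\ge-3\theta$ forces $y-\bar y\ge1-3\theta>\theta$, hence $B_h\ge y-1>\theta$. Symmetrically, $x=2$ is negative. Bisect in $x$, keeping a positive column $x_+$ and a negative column $x_-$, and finish as above on meeting a column of neither kind.

If this has not happened after $n$ steps, then $|x_+-x_-|\le\theta/M$. Take $y_\pm\in Y_h(x_\pm)$. We have $|A_h(x_+,y_\pm)|\le4\theta$ and $B_h(x_+,y_-)<0<B_h(x_+,y_+)$, so cautious bisection on $B_h(x_+,\cdot)$ between $y_-$ and $y_+$ finishes. All coordinates produced are multiples of $4^{-n}$, so $R_0$ has finite range.

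{\em Counting the outputs.}
Fix $f$ and let $h$ range over $\Delta(f,h)\le\theta$. For each $x$, the set $Y_h(x)$ lies in the reference sequence of $A_f(x,\cdot)$. Let $y^*(x)$ be the first member of that sequence with $|A_f|\le2\theta$. It exists because cautious bisection on $A_f(x,\cdot)$ stops. At all earlier members $|A_h|>\theta$, so the run for $h$ reaches $y^*(x)$, where $|A_h|\le3\theta$. Thus $y^*(x)\in Y_h(x)$ for {\em every} such $h$.

It follows that a column can be positive for $h$ only if $B_f(x,y^*(x))>0$, and negative only if $B_f(x,y^*(x))<0$. So the outer search follows an initial segment of one sequence determined by $f$. Including $-1$ and $2$, at most $n+2$ columns occur, and their reference sequences form a pool of at most $P=n(n+2)$ values of $y$.

Given the final column $x$, the final $y$ either lies in the pool or belongs to the reference sequence of $B_f(x,\cdot)$ from an ordered pair in the pool. The number of outputs is at most $(n+2)(P+nP^2)\le(n+2)^6$.
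\end{proof}

For the upper bound in Remark \ref{rem:point}, one cautious bisection on $x-g(x)$ has at most $n$ outputs on each uniform ball of radius $\theta$, and the proof of Lemma \ref{lem:list} applies with the uniform distance.

\section{Lower Bounds by Volume}\label{app:volume}

\begin{lemma}[Expansion]\label{lem:volume}
Let $Q$ be a cube, and let $U_\omega\subseteq Q$ be a jointly measurable family of sets. Suppose that for each seed, after discarding a null set, there is an injection $T:U_\omega\to Q$ that is affine with determinant at least $1+\alpha$ on each of finitely many measurable pieces. Then some $u\in Q$ has $\Pr_\omega[u\notin U_\omega]\ge\frac12\min\{1,\alpha\}$.
\end{lemma}

\begin{proof}
The images of the pieces are disjoint, so $(1+\alpha)\operatorname{vol}U_\omega\le\operatorname{vol}Q$. By Fubini, the average of $\Pr_\omega[u\notin U_\omega]$ over $Q$ is at least $\alpha/(1+\alpha)$.
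\end{proof}

\paragraph{Scalar reactions}
Let $x(C)$ be the largest first coordinate of a point of $C$. A nondecreasing $2$-Lipschitz map $g:[0,1]\to[0,1]$ defines a {\em scalar reaction} on each lattice, by $f(\emptyset)=0$ and $f(C)=g(x(C))e_1$. Then $x(F_f(C))=g(x(C))$ for nonempty $C$, so every $\eps$-self-consistent $C$ satisfies
\begin{equation}\label{eq:scalar}
 |g(x(C))-x(C)|\le\eps .
\end{equation}

\paragraph{Two moves}
Given an integer $k\ge1$ and $0<\beta\le\frac14$, put $\alpha=\beta\ln(1+k)$ and
\[
 \zeta(s)=\sgn(s)\,\frac{\ln(1+k|s|)}{\ln(1+k)},
\]
applied to vectors coordinatewise. Let $u\in[-1,1]^k$ have nonzero coordinates and sign vector $\sigma$.
\begin{itemize}
\item To {\em push} coordinate $j$, keep its sign and add $\alpha(|u_j|+1/k)$ to $|u_j|$.
\item To {\em stretch}, replace $u$ by $u+(\alpha/k)(u-\sigma)$.
\end{itemize}
On each orthant both moves are affine and injective, with determinant at least $1+\alpha$. Both change $\zeta(u)$ by at most $\beta$ in the maximum norm. Indeed, a push multiplies $1+k|u_j|$ by $1+\alpha$. A stretch moves each coordinate by less than $\alpha/k$, and $\zeta$ is $k/\ln(1+k)$-Lipschitz. Since $\alpha/k\le1$, a stretch stays in $[-1,1]^k$.

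\subsection{The Double Logarithm}

\begin{proposition}[restating Theorem \ref{thm:interval}, lower bound]\label{prop:loglog}
Let $\eps\le\rho\le1/60$ and let $k$ be the largest integer with $5^{-k}\ge12\rho$. On each lattice, every rule has $\lev_\rho(R)\ge\frac18\Lambda(\ln(1+k))$.
\end{proposition}

\begin{proof}
{\em The reactions.}
For $z\in[-1,1]^k$ we define $W_z:[0,1]\to[0,1]$ by recursion on the length of $z$. For the empty vector it is $1-x$. For $z=(z_1,z')$, put $p=\max\{z_1,0\}$ and $q=1+\min\{z_1,0\}$, so that $p\le q$. On the five successive fifths of $[0,1]$, let $W_z$ be
\[
 \max\{p,W\},\qquad p,\qquad \clip_{[p,q]}(1-W),\qquad q,\qquad \min\{q,W\},
\]
where $W$ is $W_{z'}$ with its domain rescaled to the fifth in question. By induction, $W_z(0)=1$, $W_z(1)=0$, $W_z$ is $5^k$-Lipschitz, and $\|W_z-W_{\tilde z}\|_\infty\le\|z-\tilde z\|_\infty$.

For $u\in[-1,1]^k$ put $g_u(x)=x+4\eps(W_{\zeta(u)}(x)-\frac12)$. Since $4\eps5^k\le1$, this map is nondecreasing and $2$-Lipschitz, and it runs from $2\eps$ to $1-2\eps$. Let $f_u$ be its scalar reaction. With $\beta=\eta/(4\eps)$, changing $\zeta(u)$ by at most $\beta$ changes $f_u$ by at most $\eta$.

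Fix the seed and write $x(u)=x(R_\omega(f_u))$. By \eqref{eq:scalar}, $W_{\zeta(u)}(x(u))\in[\frac14,\frac34]$. Call $u$ {\em calm} if $|x(u')-x(u)|<5^{-k}/2$ for every $u'$ in the cube with $\|\zeta(u')-\zeta(u)\|_\infty\le\beta$. Since $|g_u(x)-x|\le2\eps$ everywhere, a parameter that is not calm has a lever of size at least $6\rho-4\eps>\rho$. By Lemma \ref{lem:volume}, it is enough to expand the calm set by the factor $1+\alpha$. We discard parameters with a zero coordinate.

{\em Where reports can lie.}
For a sign vector $\sigma$, put $J_0(\sigma)=[0,1]$. If $\sigma_j=+1$, let $J_j(\sigma)$ be the last fifth of $J_{j-1}(\sigma)$ and $D_j(\sigma)$ its first three fifths. If $\sigma_j=-1$, let $J_j(\sigma)$ be the first fifth and $D_j(\sigma)$ the last three. Put $D_{k+1}(\sigma)=J_k(\sigma)$. These closed intervals $D_1(\sigma),\dots,D_{k+1}(\sigma)$ are at mutual distance at least $5^{-k}$.

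Let $z=\zeta(u)$ have signs $\sigma$. By induction, $W_z$ on $J_{j-1}(\sigma)$ is a rescaled copy of $W_{(z_j,\dots,z_k)}$. If $z_j>0$, it is at least $z_j$ on $D_j(\sigma)$ and equals $1$ between $D_j(\sigma)$ and $J_j(\sigma)$. If $z_j<0$, it is at most $1-|z_j|$ on $D_j(\sigma)$ and equals $0$ in between. Hence $x(u)$ lies in exactly one $D_j(\sigma)$, and we call $j$ the {\em type} of $u$. If $j\le k$, then $|z_j|\le\frac34$.

{\em The injection.}
Let $T$ push coordinate $j$ when the type is $j\le k$, and stretch when it is $k+1$. The push stays in the cube because $|z_j|+\beta\le1$. Suppose $T(u)=T(\tilde u)=u'$ for calm $u,\tilde u$ with signs $\sigma,\tilde\sigma$. Comparing both reports with $x(u')$ gives
\begin{equation}\label{eq:close}
 |x(u)-x(\tilde u)|<5^{-k}.
\end{equation}
If $\sigma=\tilde\sigma$, the types agree by \eqref{eq:close}, and so $u=\tilde u$.

Otherwise let $i$ be the first index where the signs differ. By symmetry we may assume $\sigma_iu'_i\le0$. Pushes preserve signs, so $u$ was stretched, and $|u'_i|<\alpha/k$. Also
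\[
 x(u)\in J_k(\sigma)\subseteq J_i(\sigma)\subseteq D_i(\tilde\sigma).
\]
By \eqref{eq:close}, $\tilde u$ has type $i$. Its $i$th coordinate was therefore pushed, which gives $|u'_i|>\alpha/k$, a contradiction.
\end{proof}

Taking $\rho=\eps$ completes Theorem \ref{thm:interval}. The proof used the report only through \eqref{eq:scalar}, so it also gives the lower bound in Remark \ref{rem:point}.

\subsection{Nearly Least Intervals}

\begin{proposition}[restating Theorem \ref{thm:least}, lower bound for intervals]
Let $k=\lfloor1/(10\eps)\rfloor-1$. Every nearly least rule on the interval lattice has $\lev(R)\ge\frac1{10}\Lambda(\ln(1+k))$.
\end{proposition}

\begin{proof}
Put $p_j=10j\eps$ for $1\le j\le k$. For $u\in[0,1]^k$, let $\phi_u$ equal $5\zeta(u_j)-2$ at $p_j$, equal $3$ at all points at distance at least $5\eps$ from every $p_j$, and be linear in between. Then $g_u(x)=\min\{1,x+\eps\phi_u(x)\}$ is a nondecreasing $2$-Lipschitz self-map of $[0,1]$. Let $f_u$ be its scalar reaction. With $\beta=\eta/(5\eps)\le\frac15$, changing $\zeta(u)$ by at most $\beta$ changes $f_u$ by at most $\eta$.

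Fix the seed and let $x$ be the upper endpoint of $R_\omega(f_u)$. By \eqref{eq:scalar}, either $|x-p_j|<5\eps$ for a unique $j$, in which case $\zeta(u_j)\le\frac35$, or $x\ge1-\eps$. Call these type $j$ and type $0$. The type is determined by the report.

Suppose $\zeta(u_j)\le\frac15$ for some $j$. Then $g_u(p_j)\le p_j-\eps$, so every $h'$ with $\Delta(f_u,h')\le\eps$ has $F_{h'}([0,p_j])\subseteq[0,p_j]$, and hence $C^\bot(h')\subseteq[0,p_j]$. As the rule is nearly least, $x\le p_j+\eps<1-\eps$. So type $0$ requires $\zeta(u_j)>\frac15$ for all $j$.

On the parameters without a lever, push coordinate $j$ in type $j\ge1$ and stretch in type $0$. The bounds just obtained keep the image in $[0,1]^k$. The report at the image is unchanged and identifies the move that was made, so the map is injective. Apply Lemma \ref{lem:volume}.
\end{proof}

\subsection{Closed Answers}

\begin{proposition}[restating Theorem \ref{thm:least}, lower bound for closed sets]
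Let $m=\lfloor1/(20\eps)\rfloor-1$. Every rule on the closed subsets of $[0,1]$ has $\lev(R)\ge\frac18\Lambda(m)$.
\end{proposition}

\begin{proof}
For $0\le i\le m$ put $p_i=20i\eps$ and $P_i=[p_i-3\eps,p_i+3\eps]$. Given $t\in[-1,1]^m$, put $q_0=0$ and $q_i=p_i+2\eps t_i$ for $i\ge1$, and let $V_i=[q_i-\eps,q_i+\eps]\subseteq P_i$. Let $g$ equal $q_{i+1}$ on $P_i$ for $i<m$, be linear between these plateaus, and stay constant after the last one. Its slopes lie in $[0,24/14]$, and $g(x)\ge x+15\eps$ on the sloping pieces. Its scalar reaction $f_t$ satisfies $F_{f_t}(C)=\{0\}\cup g(C)$ and $\|f_t-f_{t'}\|\le2\eps\|t-t'\|_\infty$.

Let $C$ be $\eps$-self-consistent for $f_t$. It meets $V_0$, and if it meets $V_i$ with $i<m$, then $q_{i+1}\in F_{f_t}(C)$ and it meets $V_{i+1}$. So it meets every $V_i$.

It is also contained in their union. A point $x\in C$ outside the union would be within $\eps$ of some $g(x')$ with $x'\in C$ and $g(x')\notin\{q_0,\dots,q_m\}$. Then $x'$ lies inside a sloping piece, so it too is outside the union, and $x'\le x-14\eps$. This descent cannot continue for ever.

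Put $\sigma_i(C)=+1$ if $C$ meets $(p_i,p_i+3\eps]$, and $\sigma_i(C)=-1$ otherwise. We have shown that $\sigma_i(C)=t_i$ whenever $t_i=\pm1$. Fix the seed, let $\beta=\eta/(4\eps)$, and for $t$ without a lever define
\[
 T(t)=t+\beta(t-\sigma),\qquad \sigma=\sigma(R_\omega(f_t)).
\]
The report is constant on the parameters within $2\beta$ of $t$. In particular $t$ is more than $2\beta$ away from each face $t_i=-\sigma_i$, so $T(t)$ lies in the cube. It has the same $\sigma$ as $t$, so $T$ is injective. The determinant is $(1+\beta)^m\ge1+m\beta$, and Lemma \ref{lem:volume} applies.
\end{proof}

\section{Switches and Convex Answers}\label{app:convex}

Let $w\ge100\eps$ and $\beta=\eta/(100\eps)\le0.01$. For $s\in[-1,1]$ define a {\em switch} on $[0,w]$ by
\[
 g_s(x)=\clip_{[0,w]}\Bigl(x+100\eps\bigl(s+\tfrac xw-\tfrac12\bigr)\Bigr).
\]
It is nondecreasing and $2$-Lipschitz in $x$, and changing $s$ by at most $\beta$ changes it by at most $\eta$.

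Suppose $|g_s(x)-x|\le\eps$, and write $\xi=x/w$. If $\xi<0.99$ then $x+\eps<w$, which forces $s+\xi-\frac12\le0.01$. Likewise $\xi>0.01$ forces $s+\xi-\frac12\ge-0.01$. So the switch is in exactly one of three states:
\begin{equation}\label{eq:states}
\begin{aligned}
 &\text{low:}&&\xi\le0.01,&&s\le0.51;\\
 &\text{middle:}&&0.01<\xi<0.99,&&|s+\xi-\tfrac12|\le0.01;\\
 &\text{high:}&&\xi\ge0.99,&&s\ge-0.51.
\end{aligned}
\end{equation}

\begin{lemma}[Many switches]\label{lem:switch}
Let $X_\omega:[-1,1]^m\to[0,w]^m$ be jointly Borel, with $|g_{t_i}(X_\omega(t)_i)-X_\omega(t)_i|\le\eps$ always. Say that $X_\omega$ {\em jumps} at $t$ if $\|X_\omega(t')-X_\omega(t)\|_\infty>w/10$ for some $t'$ with $\|t'-t\|_\infty\le\beta$. Then at some $t$ the probability of a jump is at least $\frac1{1000}\Lambda(m)$.
\end{lemma}

\begin{proof}
Fix the seed. On the parameters without a jump, put $T(t)_i=t_i+\beta v_i$, where
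\[
 v_i=\max\{t_i,(t_i+1)/5\},\qquad v_i=t_i,\qquad v_i=\min\{t_i,(t_i-1)/5\}
\]
according as switch $i$ is low, middle or high. By \eqref{eq:states}, $T(t)$ is in the cube and within $\beta$ of $t$. The map is piecewise affine, with determinant at least $(1+\beta/5)^m\ge1+m\beta/5$.

Suppose $T(t)=T(\tilde t)$. Then $\|t-\tilde t\|_\infty\le0.02$ and $\|X_\omega(t)-X_\omega(\tilde t)\|_\infty\le0.2w$. Consider switch $i$. If its states at $t$ and $\tilde t$ agree, then $t_i=\tilde t_i$, since each of the three formulas is increasing. It cannot be low at one and high at the other.

If it is low at $t$ and middle at $\tilde t$, then $X_\omega(\tilde t)_i\le0.21w$, so $\tilde t_i\ge0.28$ and $t_i\ge0.26$. Above $\frac14$ the low and middle formulas coincide, so again $t_i=\tilde t_i$. The remaining cases are symmetric. Thus $T$ is injective, and Lemma \ref{lem:volume} applies with $\alpha=m\eta/(500\eps)$.
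\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Take $m=w=1$, let $f_t$ be the scalar reaction of $g_t$, and put $X(t)=x(R(f_t))$. By \eqref{eq:scalar} and Lemma \ref{lem:switch}, there are $t,t'$ with $\|f_t-f_{t'}\|\le\eta$ and $|X(t)-X(t')|>0.1$. The outcomes $g_t(X(t))$ and $g_t(X(t'))$ are within $\eps$ and $\eps+\eta$ of $X(t)$ and $X(t')$. They differ by more than $0.1-3\eps\ge0.07$.
\end{proof}

It remains to install many switches on a convex body. For the next lemma we enlarge $K$ to $[-2,2]^d$. This multiplies $\eps$, $\eta$ and $\rho$ by $4$, and leaves $L$ and $\Lambda$ unchanged.

\begin{lemma}[Switches on a sphere]\label{lem:sphere}
Let $100\eps\le w\le1/2500$. There are $m\ge(64w)^{-(d-1)/2}$, a continuous map $X$ from nonempty convex answers to $[0,w]^m$, and reactions $f_{t,\psi}$ with the following properties. Here $t\in[-1,1]^m$, and $\psi:[0,w]^m\to[0,w]$ is any function that is $1$-Lipschitz for the maximum norm.
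\begin{enumerate}
\item[\textup{(i)}] $\|f_{t,\psi}-f_{t',\psi}\|\le100\eps\|t-t'\|_\infty$.
\item[\textup{(ii)}] The operator of $f_{t,\psi}$ does not depend on $\psi$.
\item[\textup{(iii)}] If $C$ is $\eps$-self-consistent for $f_{t,\psi}$, then $|g_{t_i}(X_i(C))-X_i(C)|\le\eps$ for all $i$, and $f_{t',\psi}(C)=\psi(X(C))e_1$ for all $t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em The construction.}
Let $\mathbb B$ be the unit ball and $r=2\sqrt w\le0.04$. Take a maximal family of unit vectors $\nu_1,\dots,\nu_m$ at mutual distance at least $4r$. The balls of radius $4r$ around them cover the sphere. Projecting to a hyperplane and comparing volumes gives $m\ge(4r)^{1-d}=(64w)^{-(d-1)/2}$. For $i\ne j$ we have $\langle\nu_i,\nu_j\rangle\le1-32w$, hence
\begin{equation}\label{eq:caps}
 \langle\nu_i,(1+a)\nu_j\rangle\le1\qquad(0\le a\le w).
\end{equation}

For nonempty $C$, let $b(C)$ be the vector of its coordinatewise maxima, and let $z(C)$ be the point of $\mathbb B$ nearest to $3\sqrt d\,b(C)$. Define
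\begin{gather*}
 X_i(C)=\clip_{[0,w]}\Bigl(\max_{y\in C}\langle\nu_i,y\rangle-1\Bigr),\qquad
 \chi_i(C)=\clip_{[0,1]}\bigl(2-|z(C)-\nu_i|/r\bigr),\\
 G_t(C)=z(C)+\sum_i\chi_i(C)\Bigl[\bigl(1+g_{t_i}(X_i(C))\bigr)\nu_i-z(C)\Bigr].
\end{gather*}
At most one $\chi_i(C)$ is nonzero, and the corresponding bracket has norm at most $2r+w\le3r$.

Let $\pi:[0.1,0.2]\to\mathbb B$ be a polygonal path of length $4d$ and constant speed, from $0$ to $0$ through all the points $\pm e_j$. Put $f_{t,\psi}(\emptyset)=e_1/2$ and, writing $D=\diam C$,
\[
 f_{t,\psi}(C)=\begin{cases}
 (1-10D)\,G_t(C),& D\le0.1,\\
 \pi(D),& 0.1\le D\le0.2,\\
 \min\{1,10D-2\}\,\psi(X(C))\,e_1,& D\ge0.2.
 \end{cases}
\]
All values lie in $(1+w)\mathbb B$, and (i) is immediate.

The map $z$ is $3d$-Lipschitz, so each term of the sum in $G_t$ has Lipschitz constant at most $(3d/r)\,3r+(3d+2)=12d+2$. At most two terms are involved in comparing two answers, so $G_t$ is $(27d+4)$-Lipschitz. The diameter is $2$-Lipschitz. The three pieces of $f_{t,\psi}$, each extended by zero, therefore have constants at most $27d+25$, $80d$ and $2$. Their sum is at most $125d$, so $f_{t,\psi}$ is a reaction. Write $F$ for its operator.

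{\em Proof of} (ii).
If $\diam C\le0.2$, no sub-answer has an outcome depending on $\psi$. Otherwise $C$ contains segments of every length in $[0.1,0.2]$, whose outcomes include all $\pm e_j$. The outcomes that depend on $\psi$ lie on the segment from $-e_1$ to $e_1$, so they do not affect the convex hull.

{\em Proof of} (iii).
Let $C$ be $\eps$-self-consistent. Then $C\subseteq(1+2w)\mathbb B$, and $C$ contains a point $y_0$ within $\eps$ of $e_1/2$. Since $|z(\{y_0\})|=1$, the outcome of $\{y_0\}$ has norm at least $1-3r\ge0.88$, and $C$ has a point within $\eps$ of it. So $\diam C\ge0.38-2\eps\ge0.3$, which proves the formula for the outcome.

It also follows that $F(C)$ contains all $\pm e_j$, and hence $\mathbb B/\sqrt d$. As $\eps\le1/(2\sqrt d)$, comparing support functions gives $C\supseteq\mathbb B/(3\sqrt d)$. We claim that
\begin{equation}\label{eq:height}
 \max_{y\in F(C)}\langle\nu_i,y\rangle=1+g_{t_i}(X_i(C)).
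\end{equation}
Each outcome of a sub-answer $C'$ is a convex combination of points of $\mathbb B$ and at most one point $(1+g_{t_j}(X_j(C')))\nu_j$. So ``$\le$'' follows from \eqref{eq:caps} and the monotonicity of $g_{t_i}\circ X_i$.

For ``$\ge$'', it suffices to find $y\in C$ with $X_i(\{y\})=X_i(C)$ and $\chi_i(\{y\})=1$. If $X_i(C)=0$, take $y=\nu_i/(3\sqrt d)$. Otherwise let $y$ maximise $\langle\nu_i,\cdot\rangle$ on $C$. Then $\langle\nu_i,y\rangle>1$ and $z(\{y\})=y/|y|$, so
\[
 |z(\{y\})-\nu_i|^2\le2-\frac2{1+2w}\le4w=r^2 .
\]
This proves \eqref{eq:height}. The support functions of $C$ and $F(C)$ differ by at most $\eps$ at $\nu_i$. Subtracting $1$ and clipping to $[0,w]$ gives $|X_i(C)-g_{t_i}(X_i(C))|\le\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound for convex sets in Theorem \ref{thm:least}]
In the enlarged cube take $w=100\eps$ and $\psi=0$. By (iii), Lemma \ref{lem:switch} applies to $X_\omega(t)=X(R_\omega(f_{t,0}))$. By (i), a jump at $t$ gives a lever at $f_{t,0}$. Hence $\lev(R)\ge\frac1{1000}\Lambda(m)$, with $m\gtrsim\eps^{-(d-1)/2}$.
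\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:large}\textup{(a)}]
In the enlarged cube take $w=100\rho$, which meets the conditions of Lemma \ref{lem:sphere}. Let $R$ be a lattice rule. By (ii), $X_\omega(t)=X(R_\omega(f_{t,\psi}))$ does not depend on $\psi$. Fix a $t$ at which it jumps with probability at least $\frac1{1000}\Lambda(m)$. We are still free to choose $\psi$.

By \eqref{eq:states}, for every seed and every $t'$ within $\beta$ of $t$, the number $X_\omega(t')_i/w$ lies in
\[
 [0,0.01]\ \cup\ \bigl([0.48-t_i,\,0.52-t_i]\cap[0,1]\bigr)\ \cup\ [0.99,1].
\]
Group two of these intervals together if their distance is less than $0.02$. The resulting groups have diameter at most $0.07$ and mutual distance at least $0.02$. Call a product of groups, one per coordinate and scaled by $w$, a {\em cell}. A jump at $t$ means that some $X_\omega(t')$ lies in a different cell from $X_\omega(t)$.

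Mark each cell independently with probability $\frac12$. Let $\psi$ be the maximum-norm distance to the marked cells, capped at $w/50$. It is $0$ on marked cells and $w/50$ on the others. For any seed with a jump, the two cells concerned receive different values with probability $\frac12$. In that case, by (i) and (iii), $f_{t',\psi}$ is a lever at $f_{t,\psi}$ of size $w/50=2\rho$.

Averaging over the markings, one fixed $\psi$ has such a lever with probability at least $\frac1{2000}\Lambda(m)$. In the original units $m\ge(25600\rho)^{-(d-1)/2}$, which is at least $6^{d-1}$ because $\rho\le10^{-6}$.
\end{proof}

\end{document}
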